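# Understanding Bilinear Binding: A Logarithmic Law for Arbitrary Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector symbolic architectures (VSAs) store two $N$-dimensional vectors in one by a bilinear binding, and recover either from the other by a bilinear decoder. Hiratani and Sompolinsky asked how small the resulting error can be. Their best operator, built from the octonions, has error $1/5$ however large $N$ is. We study the question through the similarity matrices that a binding induces. Our main theorem says that, for every binding and every decoder, the error plus the distortion of these matrices is $\Omega(1/\log N)$. A representation of a finite non-Abelian group gives a matching construction with error $(1+o(1))/\log_2N$. The optimal error therefore tends to zero. Its rate is $\Theta(1/\log N)$ among bindings that preserve similarity outside a small subspace, and also among schemes that recover a fixed subspace up to a scalar. Assuming only polylogarithmic crosstalk, we show that the error is at least $N^{-o(1)}$. We do not prove the logarithmic bound for unrestricted schemes.

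## 1 Introduction

Binding is the operation by which a VSA ties an object to its position, or a word to its role. The result has the same dimension as its two arguments, so it can be stored, added to other bindings, or bound again. The cost of this compression is that unbinding is inexact.

Two constructions set the standard for Gaussian hypervectors. Circular convolution (Plate, 1995) has normalized squared error about $1/2$. Blockwise octonion multiplication (Hiratani and Sompolinsky, 2023) has error $1/5$. Hiratani and Sompolinsky posed the problem of finding the best bilinear binding and decoders. Their numerical search for one stored pair converged to the octonions, and they left global optimality open. Lower bounds are difficult because the decoder need not be the transpose of the binding, and its weights may be arbitrarily large.

Our approach has parallels with that of Yu et al. (2022). They measure a VSA by the similarity matrices it can express, and they show that representations of finite non-Abelian groups escape limits that hold for commutative groups in every dimension. They do not consider unbinding error. We use similarity matrices to bound that error from below, and a non-Abelian group to meet the bound.

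We make four contributions.

- We prove a logarithmic tradeoff between error and distortion of similarity, with no assumption on the decoder (Theorem 4.2).
- We construct a scheme that meets it. Its error is below $1/5$ at $N=835$ and tends to zero (Theorem 5.1).
- We show that exact preservation of similarity in both arguments forces constant error, so the classical bindings cannot be rescued by better decoders (Statement 4.1).
- We extend the lower bound to bindings that distort similarity arbitrarily, under either of two conditions on decoding (Section 6).

## 2 Related Work

**Binding operators.** The tensor product (Smolensky, 1990) uses $N^2$ coordinates. Qiu (2023) characterizes it by error-free unbinding that respects superposition. With $N$ coordinates, the closest work is Hiratani and Sompolinsky (2023). Their lower bound concerns a large number of superposed pairs and gives no rate in $N$ for one pair. That rate is our subject.

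**Anticommuting matrices.** Radon (1922) and Hurwitz (1923) showed that a linear space of scaled orthogonal $N\times N$ matrices has dimension $O(\log N)$. Eckmann (1943) derived this from the characters of a finite group. Slofstra (2011) and Ostrev and Vidick (2016) proved approximate versions for quantum observables. The latter use entropy to obtain dimension $2^{\Omega(\varepsilon^{-1/5})}$ at error $\varepsilon$. In that setting the inverse is the adjoint, whereas our decoder is arbitrary.

**Spaces of matrices.** One half is the critical relative rank for a linear matrix of full noncommutative rank (Flanders, 1962; Fortin and Reutenauer, 2004; Derksen and Makam, 2016). We show that approaching one half requires exponential dimension. We also use a penalized form of operator scaling (Gurvits, 2004). Our entropy argument is modeled on entropy growth for random walks (Kaimanovich and Vershik, 1983) and the quantum de Bruijn identity (König and Smith, 2014).

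## 3 Background on Bilinear Binding

We use the model of Hiratani and Sompolinsky with one stored pair. Write $\tau$ for the trace divided by the matrix size, $\|Y\|_2^2=\tau(Y^*Y)$, and $\|\cdot\|_F$ for the unnormalized Frobenius norm. Logarithms are natural unless marked. The constants $c_0,c_1,\ldots$ are positive and absolute, as is $C$, which may change between lines. Throughout, $N\ge2$.

**Binding.** Let $a,b$ be independent standard Gaussian vectors in $\mathbb R^N$. Every bilinear binding has the form
$$c=P(b)a,\qquad P(b)=\sum_j b_jP_j,\qquad P_j\in\mathbb R^{N\times N}.$$

**Unbinding.** The decoders return $\hat a=Q(b)c$ and $\hat b=R(a)c$, where $Q$ and $R$ are linear in their arguments. The error for $a$ is
$$\ell_a=\tfrac1N\mathbb E\|a-\hat a\|^2=\mathbb E\|I-Q(b)P(b)\|_2^2,$$
and $\ell_b$ is defined in the same way. Our construction controls both errors. Our lower bounds hold for $\ell_a$ alone.

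**Crosstalk.** Each independent bound pair added to $c$ raises $\ell_a$ by
$$\kappa=\mathbb E\|Q(b)P(b')\|_2^2,$$
where $b'$ is an independent copy of $b$.

### 3.1 The Octonions as a Case Study

Split the vectors into blocks of length $K\in\{1,2,4,8\}$ and multiply corresponding blocks as real numbers, complex numbers, quaternions or octonions. If $y$ is a block of $b$, the scaled transpose returns the corresponding block of $a$ times $\|y\|^2/(K+2)$. The error is
$$\mathbb E\Big(1-\frac{\|y\|^2}{K+2}\Big)^2=\frac2{K+2}.\tag{1}$$
There is no larger real composition algebra, so this approach stops at $1/5$.

## 4 Similarity Matrices and the Limits of Binding

**Definition 1.** The *similarity matrices* of a binding are
$$S_a=\sum_jP_j^*P_j,\qquad (S_b)_{jl}=\operatorname{tr}(P_j^*P_l),\qquad S_c=\sum_jP_jP_j^*.$$
Its *distortion* is $\delta(P)=\|S_a-I\|_2^2+\|S_c-I\|_2^2$.

The matrix $S_a$ records the expected inner products of the basis vectors after they are bound to the same random $b$. The matrix $S_b$ does the same for the other argument, and $S_c$ is the covariance of the output. After normalization, all three equal $I$ for circular convolution and for the bindings of Section 3.1. This alone limits their accuracy.

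**Statement 4.1.** *If $S_a=S_b=S_c=I$, then every decoder has $\ell_a\ge c_1$.*

Our main theorem drops the condition on $S_b$ and allows any $S_a$ and $S_c$. It holds even for a clipped error. For a matrix $Y$ with singular values $\sigma_i$, put
$$\nu(Y)=\sum_i\min(\sigma_i^2,1)=\min_{Y=Y_0+Y_1}\big(\|Y_0\|_F^2+\operatorname{rank}Y_1\big),$$
where the equality is the Eckart–Young theorem. Let $\varepsilon(P,Q)=\frac1N\mathbb E\,\nu(I-Q(b)P(b))$. Then $\varepsilon\le\ell_a$.

**Theorem 4.2.** *Every binding and every decoder satisfy*
$$\varepsilon(P,Q)+\delta(P)\ge\frac{c_0}{\log N}.$$

The proof evaluates the binding at a complex Gaussian vector. Set
$$z=\frac{b+ib'}{\sqrt2},\qquad Z=P(z),\qquad g(x)=\min\{x+x^2,\ (x-2)^2\}.$$
On $[0,\infty)$ the function $g$ vanishes exactly at $0$ and $2$.

**Lemma 4.3.** $\ \mathbb E\,\tau g(Z^*Z)\le C\,(\varepsilon(P,Q)+\delta(P))$.

**Lemma 4.4.** *For any finite family of complex $N\times N$ matrices $P_j$,*
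$$\mathbb E\,\tau g(Z^*Z)+\delta(P)\ge c_2/\log N.$$

The first lemma removes the decoder from the problem. The existence of an accurate decoder makes $Z$ lose about half its rank, and small distortion then pins the rest of the spectrum of $Z^*Z$ near $2$.

For the second lemma, regard membership in the near-kernel of $Z$ as a bit. Binding with $z$ flips this bit, while binding with an independent vector hardly disturbs it. A long sequence of bindings therefore keeps recording information, and the space can hold only $O(\log N)$ bits. Full proofs are in the appendix.

The theorem tolerates a few exceptional coordinates. Let $\delta_*(P)=\inf\delta(GP\Pi)$, over invertible matrices $G$ and orthogonal projections $\Pi$. Call $P$ *nearly similarity-preserving* if $\delta_*(P)\le(\log N)^{-2}$.

**Statement 4.5.** *Every scheme satisfies $\ell_a+2\delta_*(P)\ge c_0/\log N$.*

## 5 Binding via a Non-Abelian Group

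Statement 4.1 tells us to give up exact preservation of similarity. We do so by letting a short *key* in each vector act on a long *payload* in the other.

We use matrices $\Gamma_1,\ldots,\Gamma_K\in\mathbb R^{n\times n}$ with
$$\Gamma_i^\top\Gamma_j+\Gamma_j^\top\Gamma_i=2\delta_{ij}I.\tag{2}$$
By the Hurwitz–Radon theorem, they exist for $K=2k$ whenever $2^k$ divides $n$, and for $K=16$ whenever $128$ divides $n$. For $K\ge3$, the matrices $\Gamma_1^\top\Gamma_j$ generate Eckmann's finite non-Abelian group. Write $\Gamma(y)=\sum_jy_j\Gamma_j$.

The two encoded payloads must share the same $n$ coordinates. A short header lets each decoder subtract the unwanted payload while remaining bilinear.

> **Algorithm 1: Binding with a header.** Assume $N\ge n+1+\binom K2$.
>
> **Split** $a=(x,u,*)$ and $b=(y,v,*)$, with $x,y\in\mathbb R^K$ and $u,v\in\mathbb R^n$.
>
> **Bind.** Store $\alpha=\langle x,y\rangle$, the entries above the diagonal of $W=xy^\top-yx^\top$, and $w=\Gamma(y)u+\Gamma(x)v$. Pad with zeros.
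>
> **Unbind.** Put $H=\alpha I-\sum_{i<j}W_{ij}\Gamma_i^\top\Gamma_j$ and return
> $$\hat a=\frac{(\alpha y+Wy,\ \ \Gamma(y)^\top w-Hv,\ \ 0)}{K+2},\qquad \hat b=\frac{(\alpha x-Wx,\ \ \Gamma(x)^\top w-H^\top u,\ \ 0)}{K+2}.$$

**Theorem 5.1.** *Algorithm 1 is a bilinear scheme with $\kappa\le3$, $\delta_*\le2(N-n)/N$ and*
$$\ell_a=\ell_b=1-\frac{n+K}{N}\cdot\frac K{K+2}.$$
*For large $N$, its parameters can be chosen so that it is nearly similarity-preserving and both errors are $(1+o(1))/\log_2N$.*

Together with Statement 4.5, this shows that **the optimal error of nearly similarity-preserving bindings, over all decoders, is $\Theta(1/\log N)$.**

## 6 Bindings That Distort Similarity

A change of basis can reduce distortion, but it conjugates the error matrix and may enlarge it. We control this effect in two settings.

### 6.1 Faithful Schemes

Call a scheme *faithful* if $Q(b)P(b)=q(b)\Pi$ for a scalar quadratic form $q$ and a fixed orthogonal projection $\Pi$. Such a scheme recovers the retained part of $a$ up to a scalar. Algorithm 1 is faithful.

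**Statement 6.1.** *Every faithful scheme has $\ell_a\ge c_3/\log N$, whatever its distortion and weights. The optimal error of faithful schemes is therefore $\Theta(1/\log N)$.*

### 6.2 Schemes with Moderate Crosstalk

The next bound makes no structural assumption.

**Theorem 6.2.** *Fix $A\ge0$. For all sufficiently large $N$, every scheme with $\kappa\le(\log N)^A$ has*
$$\ell_a\ge\exp\!\big(-\sqrt{\log N}\,(\log\log N)^2\big).$$

For such schemes, error can vanish, but it cannot decay as any fixed power of the dimension.

## 7 Comparison

Table 1 evaluates exact formulas. The first three rows are from Hiratani and Sompolinsky (2023). The last uses $(K,n)=(16,9856)$.

**Table 1: Unbinding error for one stored pair.**

| Binding | $N=10{,}000$ | $N\to\infty$ |
|---|---|---|
| Coordinatewise product | 0.667 | $2/3$ |
| Circular convolution | 0.500 | $1/2$ |
| Octonion blocks | 0.200 | $1/5$ |
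| Algorithm 1 | **0.122** | $(1+o(1))/\log_2N$ |

With $(K,n,N)=(12,768,835)$, the error is already $233/1169<1/5$. The numerical search that found the octonions used $N=48$.

### 7.1 Discussion

Our results determine the limit of the unrestricted optimum, which is zero. They determine its rate only within the two classes above. We have not excluded a scheme outside both classes with error $o(1/\log N)$, although Theorem 6.2 limits the possible gain. We claim no improvement for superpositions of several pairs.

Lemma 4.4 also sharpens a result on linear matrices. A complex $N\times N$ linear matrix of full noncommutative rank can be multiplied on both sides by invertible matrices to make $\delta$ arbitrarily small (Gurvits, 2004; Garg et al., 2016). If its ordinary generic rank is $r$, identity (3) below gives $\mathbb E\,\tau g(Z^*Z)\le\delta+4r/N-2$. Hence
$$r/N\ge\tfrac12+\Omega(1/\log N).$$
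Derksen and Makam (2016) proved $r/N>1/2$. Their exterior-power examples show that the order of our correction is optimal.

## 8 Conclusion

Similarity matrices constrain what any bilinear decoder can recover. Preserving similarity exactly in both arguments forces constant error. A few exceptional coordinates and a non-Abelian group bring the error down to order $1/\log N$, and no decoder does better for a nearly similarity-preserving binding.

## Appendix A: Proofs

In Sections A.1–A.3, write $x=Z^*Z$, $\delta=\delta(P)$, $\bar g=\mathbb E\,\tau g(x)$ and $\mu=\tau S_a=\tau S_c$. Wick's formula gives $\mathbb Ex=S_a$, $\mathbb EZZ^*=S_c$ and $\mathbb E\,\tau x^2=\tau S_a^2+\tau S_c^2$. Consequently,
$$\mathbb E\,\tau(x^2-4x+2)=\delta.\tag{3}$$

### A.1 Proof of Lemma 4.3

Both sides are continuous in $P$. After perturbing $P_1$, we may assume that $P(b)$ is almost surely invertible. Abbreviate $P=P(b)$ and $P'=P(b')$, and likewise for $Q$.

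**Step 1: an almost invariant kernel.** Let $F=[P\ \ P']$ and $\Omega=-P^{-1}P'$. The kernel of $F$ is the $N$-dimensional space $\mathcal W=\{(\Omega y,y)\}$. Let $\Pi$ be its orthogonal projection. Put
$$M_0=QP,\qquad M_1=QP'+Q'P,\qquad M_2=Q'P'.$$
Since $P\Omega+P'=0$, we have $M_0\Omega^2+M_1\Omega+M_2=0$. Define
$$J(u,v)=(-v,u),\qquad U(u,v)=(M_0u,v),\qquad V(u,v)=(-M_1u-M_2v,\ u).$$
Then $V(\Omega y,y)=U(\Omega^2y,\Omega y)$, so $V\mathcal W\subseteq U\mathcal W$.

Let $\Pi'$ project onto an $N$-dimensional space containing $U\mathcal W$. We have
$$(I-\Pi')\Pi=-(I-\Pi')(U-I)\Pi,\qquad (I-\Pi')J\Pi=-(I-\Pi')(V-J)\Pi.$$
The left sides are contractions, so their squared Frobenius norms are at most $\nu(U-I)$ and $\nu(V-J)$. Projections of equal rank satisfy $\|\Pi-\Pi'\|_F^2=2\|(I-\Pi')\Pi\|_F^2$. Applying this to $\Pi$ and to $J\Pi J^\top$ gives
$$\|[\Pi,J]\|_F^2=\|\Pi-J\Pi J^\top\|_F^2\le4\nu(U-I)+4\nu(V-J).$$

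Let $E(b)=Q(b)P(b)-I$. Up to sign, the nonzero blocks of $U-I$ and $V-J$ are $E(b)$, $E(b')$ and
$$M_1=E\Big(\frac{b+b'}{\sqrt2}\Big)-E\Big(\frac{b-b'}{\sqrt2}\Big).$$
All four arguments are standard Gaussian, and $\nu(Y+Y')\le2\nu(Y)+2\nu(Y')$. Hence $\mathbb E\|[\Pi,J]\|_F^2\le C\varepsilon N$.

**Step 2: the spectrum.** Define the isometry $\iota y=(y,iy)/\sqrt2$. Then $F\iota=Z$ and $\iota\iota^*=(I+iJ)/2$. The matrix $B=\iota^*\Pi\iota$ satisfies $0\preceq B\preceq I$. Since $\Pi$ is real symmetric and $J$ is antisymmetric, $\tau B=1/2$. Also,
$$\eta:=\mathbb E\,\tau(B-B^2)=\tfrac1N\mathbb E\|(I-\iota\iota^*)\Pi\iota\|_F^2\le\tfrac1{4N}\mathbb E\|[\Pi,J]\|_F^2\le C\varepsilon.$$
Let $s=\mathbb E\,\tau(Bx)$. The definition of $g$ and (3) give
$$\bar g\le\mathbb E\,\tau\big[(I-B)(x-2)^2+B(x+x^2)\big]=\delta+5s.\tag{4}$$

Put $Y=(I-\Pi)\iota B^{1/2}$. Then $ZB^{1/2}=FY$ and $Y^*Y=B-B^2\preceq I$. Since $FF^*=ZZ^*+\overline{ZZ^*}$, monotonicity of eigenvalues gives
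$$\|(F^*F-4)_+\|_F\le2\|(x-2)_+\|_F.$$
Now $(x-2)_+^2\le g(x)$, so Cauchy–Schwarz yields
$$s=\tfrac1N\mathbb E\operatorname{tr}(F^*F\,YY^*)\le4\eta+2\sqrt{\bar g\eta}.$$
Substituting in (4) gives $\bar g\le C(\delta+\eta)\le C(\delta+\varepsilon)$. ∎

### A.2 Proof of Lemma 4.4

We first isolate the entropy argument.

**Lemma A.1.** *Let $X(\xi)=\sum_j\xi_jX_j$ with $X_j$ Hermitian of size $m\ge2$. Let $\xi,\xi'$ be independent real standard Gaussian vectors, and let $T(\xi)$ be a measurable family of Hermitian contractions. Suppose that, for some $\gamma>0$,*
$$\mathbb E\,\tau X(\xi)^4\le3,\qquad \mathbb E\|[X(\xi),T(\xi)]\|_2^2\ge\tfrac13,\qquad \mathbb E\|[X(\xi'),T(\xi)]\|_2^2\le\gamma.$$
*Then $\gamma\ge c_4/\log m$.*

*Proof.* The map $\mathcal DY=\frac12\sum_j[X_j,[X_j,Y]]$ is positive semidefinite for the trace inner product. Its negative has Lindblad form, so $e^{-t\mathcal D}$ is completely positive, unital and trace preserving. Let $\omega=m^{-1/2}\sum_ie_i\otimes e_i$ and $\theta=10^{-4}$, and put
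$$\rho_t=(1-\theta)(e^{-t\mathcal D}\otimes\mathrm{id})(\omega\omega^*)+\theta I/m^2.$$
This is a positive definite density matrix whose two partial traces are $I/m$. Its entropy $\mathsf H(t)=-\operatorname{tr}\rho_t\log\rho_t$ lies in $[0,2\log m]$.

Let $L=X(\xi)\otimes I$, so that $\dot\rho_t=-\frac12\mathbb E[L,[L,\rho_t]]$. In an eigenbasis of $\rho_t$, with eigenvalues $p_\alpha$,
$$\mathsf H'(t)=\tfrac12\mathbb E\sum_{\alpha,\beta}|L_{\alpha\beta}|^2(p_\alpha-p_\beta)\log\frac{p_\alpha}{p_\beta}\ \ge\ \mathbb E\sum_{\alpha,\beta}|L_{\alpha\beta}|^2\frac{(p_\alpha-p_\beta)^2}{p_\alpha+p_\beta}.$$
For any matrix $A=A(\xi)$, we have $\operatorname{tr}\rho_t[A^*,L]=\sum\overline{A_{\alpha\beta}}L_{\alpha\beta}(p_\beta-p_\alpha)$. Cauchy–Schwarz therefore gives
$$\mathsf H'(t)\ge\frac{\big(\mathbb E|\operatorname{tr}\rho_t[A^*,L]|\big)^2}{\mathbb E\operatorname{tr}\rho_t(AA^*+A^*A)}.\tag{5}$$

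Choose
$$D=T\otimes I-I\otimes T^\top,\qquad F=[D,L]=[T,X]\otimes I,\qquad A=FD,$$
with $T$ and $X$ evaluated at $\xi$. For $t\le\theta/\gamma$,
$$\mathbb E\operatorname{tr}\rho_tD^2\le4\theta+2\,\mathbb E\,\tau\big(T(T-e^{-t\mathcal D}T)\big)\le4\theta+t\gamma\le5\theta.$$
We have $[A^*,L]=FF^*+D[F^*,L]$, and Hölder's inequality gives $\|[F^*,L]\|_2^2\le16\,\tau X^4$. Since the partial traces of $\rho_t$ are $I/m$,
$$\mathbb E|\operatorname{tr}\rho_t[A^*,L]|\ge\tfrac13-\sqrt{5\theta\cdot48}\ge\tfrac16.$$

Finally, $A=([T,X]T)\otimes I-[T,X]\otimes T^\top$. Each of $\operatorname{tr}\rho_tAA^*$ and $\operatorname{tr}\rho_tA^*A$ is thus at most $4\|[T,X]\|_2^2\le16\,\tau X^2$. The denominator of (5) is at most $32\sqrt3<56$. Hence $\mathsf H'\ge1/2016$ on $[0,\theta/\gamma]$, and $\theta/(2016\gamma)\le2\log m$. ∎

*Proof of Lemma 4.4.* We may assume that $\bar g+\delta$ is below a small absolute constant. Note that $|\mu-1|\le\sqrt\delta$. Put $r(x)=1/(1+x)$ and $k(x)=r(x)-2/3$, and define
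$$X=\begin{pmatrix}0&Z^*\\Z&0\end{pmatrix},\qquad T=\begin{pmatrix}k(Z^*Z)&0\\0&-k(ZZ^*)\end{pmatrix}.$$
The matrix $X$ is linear in $\xi=(b,b')$, and $T$ is a Hermitian contraction. We check the three hypotheses of Lemma A.1.

First, (3) gives $\mathbb E\,\tau X^4=\delta+4\mu-2\le3$.

Second, $\|[X,T]\|_2^2=4\tau(xk(x)^2)$. The smooth function $xk(x)^2-x/9$ vanishes at $0$ and $2$ and grows at most linearly. Its absolute value is therefore at most $C\sqrt{g(x)}$. Thus
$$\mathbb E\|[X,T]\|_2^2\ge4\mu/9-C\sqrt{\bar g}\ge1/3.$$

Third, the expected squared commutator with an independent copy of $X$ is
$$\gamma_0=\mathbb E\sum_j\|P_jk(Z^*Z)+k(ZZ^*)P_j\|_2^2.$$
We use $\mathbb E[\bar z_jf]=\mathbb E[\partial f/\partial z_j]$ and $\partial_{z_j}\big(Zr(Z^*Z)\big)=r(ZZ^*)P_jr(Z^*Z)$. These give
$$\mathbb E\sum_j\tau\big(P_j^*r(ZZ^*)P_jr(Z^*Z)\big)=\mathbb E\,\tau\big(xr(x)\big)=\mathbb E\,\tau(1-r(x)).$$
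Put $\psi=r^2-\frac83r+\frac89$ and $\varphi=1-r+\psi$. Expanding the square in $\gamma_0$ yields
$$\gamma_0=2\,\mathbb E\,\tau\varphi(x)+\mathbb E\,\tau\big((S_a-I)\psi(Z^*Z)\big)+\mathbb E\,\tau\big((S_c-I)\psi(ZZ^*)\big).\tag{6}$$

The polynomial $p(x)=\frac79(x-1)-\frac29(x^2-2x)$ matches the values $\varphi(0)=-\frac79$, $\varphi(2)=\frac79$ and $\varphi'(2)=\frac13$. Hence $|\varphi-p|\le Cg$ on $[0,\infty)$, and (3) gives
$$\mathbb E\,\tau\varphi(x)=\tfrac13(\mu-1)+O(\delta+\bar g).$$
Similarly, $\psi$ agrees with $(4x-7)/9$ at $0$ and $2$, so the two differ by at most $C\sqrt g$. Using $\mathbb Ex=S_a$ and Cauchy–Schwarz,
$$\mathbb E\,\tau\big((S_a-I)\psi(x)\big)=-\tfrac13(\mu-1)+\tfrac49\|S_a-I\|_2^2+O\big(\sqrt{\delta\bar g}\big).$$
The same holds for $S_c$, because $ZZ^*$ and $Z^*Z$ have the same spectrum. The terms in $\mu-1$ cancel in (6), leaving $\gamma_0\le C(\delta+\bar g)$. Lemma A.1 with $m=2N$ completes the proof. ∎

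### A.3 Proofs of Theorem 4.2 and Statements 4.5 and 4.1

*Theorem 4.2.* Combine Lemmas 4.3 and 4.4. ∎

*Statement 4.5.* Apply Theorem 4.2 to $(GP\Pi,\ QG^{-1})$. Its error matrix differs from the original by a matrix of rank at most $N-\operatorname{rank}\Pi$. Its first similarity matrix vanishes on $\ker\Pi$, so $N-\operatorname{rank}\Pi\le N\delta(GP\Pi)$. Its clipped error is therefore at most $\ell_a+\delta(GP\Pi)$. Take the infimum over $G$ and $\Pi$. ∎

*Statement 4.1.* Any three real orthogonal projections $p,q,r$ satisfy
$$6\operatorname{tr}(pqr)+\operatorname{tr}(pq)+\operatorname{tr}(qr)+\operatorname{tr}(rp)\ge0.\tag{7}$$
To see this, put $S=p+q$. The left side equals $\operatorname{tr}\big(r(3S^2-2S)\big)+\operatorname{tr}(pq)$. Let $t_i$ be the cosines of the principal angles between the ranges of $p$ and $q$, so that $\operatorname{tr}(pq)=\sum t_i^2$. The eigenvalues of $S$ in $(0,1)$ are among the numbers $1-t_i$. The negative eigenvalues of $3S^2-2S$ are thus among
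$$(1-t_i)(1-3t_i)=(1-2t_i)^2-t_i^2.$$
Their sum is at least $-\operatorname{tr}(pq)$, which proves (7).

View the binding as a tensor in $\mathbb R^N\otimes\mathbb R^N\otimes\mathbb R^N$. By hypothesis, its slices along each factor are orthonormal. Let $p_a$ be the identity on the $a$-factor tensored with the projection onto the span of the $a$-slices. Define $p_b$ and $p_c$ likewise. Each pairwise trace is $N$. For example, $\operatorname{tr}(p_ap_b)=\operatorname{tr}S_c^2$. Moreover,
$$\operatorname{tr}(p_ap_bp_c)=\sum_{i,j,l}\operatorname{tr}\big(P_i^\top P_jP_l^\top P_iP_j^\top P_l\big)=:N\chi.$$
Indeed, both sides contract six copies of the tensor along a properly three-edge-colored $K_{3,3}$, and this colored graph is unique up to isomorphism. The contraction is the invariant of Kempe (1999). By (7), $\chi\ge-1/2$.

The Wick expansion of $\mathbb E\,\tau x^3$ has five noncrossing terms, each equal to $1$, and one crossing term, equal to $\chi$. Hence
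$$\mathbb E\,\tau\big(x(x-2)^2\big)=1+\chi\ge\tfrac12.$$
On the other hand, $x(x-2)^2\le C\sqrt{g(x)}\,(1+x^2)$. The noncommutative Khintchine inequality (Lust-Piquard, 1986) gives $\mathbb E\,\tau x^4\le C\max(\tau S_a^4,\tau S_c^4)=C$. Cauchy–Schwarz and Lemma 4.3 now give $1/2\le C\sqrt{\ell_a}$. ∎

### A.4 Proof of Theorem 5.1

The stored quantities are bilinear in $(a,b)$. The matrix $H$ is linear in $c$, so both decoders are bilinear. Relation (2) gives
$$\Gamma(y)^\top\Gamma(y)=\|y\|^2I,\qquad \Gamma(y)^\top\Gamma(x)=H.$$
Also $\alpha y+Wy=\|y\|^2x$ and $\alpha x-Wx=\|x\|^2y$. Therefore
$$\hat a=\frac{\|y\|^2}{K+2}(x,u,0),\qquad \hat b=\frac{\|x\|^2}{K+2}(y,v,0).$$
By (1), each of the $n+K$ retained coordinates has error $2/(K+2)$. Every other coordinate has error $1$. This proves the formula for $\ell_a$ and $\ell_b$.

If the stored pair is independent of the query $b$, the terms $\Gamma(y)^\top w$ and $Hv$ are uncorrelated. Their expected squared norms are $2K^2n$ and $K^2n$. The term $\alpha y+Wy$ has expected squared norm $K^2+2K(K-1)$. Hence $\kappa\le3(n+1)/N\le3$.

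To bound $\delta_*$, let $\Pi$ project onto $u$ and take $G=K^{-1/2}I$. The matrices $S_a$ and $S_c$ of $GP\Pi$ are projections of rank $n$, so its distortion is $2(N-n)/N$.

Finally, take $k=\lfloor\log_2(N/\log^3N)\rfloor$ and $K=2k$, and let $n$ be the largest admissible multiple of $2^k$. Then $(N-n)/N=O(\log^{-3}N)$, and the error is $1/(k+1)+O(\log^{-3}N)$. ∎

### A.5 Proofs of Statement 6.1 and Theorem 6.2

Both proofs use the same change of basis. For a number $T>0$, minimize
$$\sum_j\|e^{-D'/2}P_je^{D/2}\|_F^2-\operatorname{tr}D+\operatorname{tr}D'+\frac{\|D\|_F^2+\|D'\|_F^2}{2T}\tag{8}$$
over real symmetric $D,D'$. The objective is coercive, so a minimizer exists. Put
$$\tilde P=e^{-D'/2}Pe^{D/2},\qquad \tilde Q=e^{-D/2}Qe^{D'/2}.$$
Differentiating (8) with respect to $e^D$ and $e^{-D'}$ gives
$$\tilde S_a=I-D/T,\qquad \tilde S_c=I+D'/T,\qquad \delta(\tilde P)=\frac{\|D\|_F^2+\|D'\|_F^2}{NT^2}.\tag{9}$$
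The new error matrix is $e^{-D/2}(I-QP)e^{D/2}$.

*Statement 6.1.* Let $n=\operatorname{rank}\Pi$, so that
$$\ell_a=\frac nN\,\mathbb E(1-q)^2+\frac{N-n}N.$$
We may assume $\ell_a\le1/2$. Then $n\ge N/2$, and $q(b_0)\ne0$ for some unit vector $b_0$. Thus $P(b_0)$ has rank at least $n$. Add $\langle b,b_0\rangle Y$ to $P(b)$, with $\operatorname{rank}Y\le N-n$, to make $P(b_0)$ invertible.

The error matrix is now $(1-q)I$ plus a matrix of rank at most $2(N-n)$. Conjugation preserves this form. Hence $\varepsilon(\tilde P,\tilde Q)\le2\ell_a$ for every $T$.

By the arithmetic–geometric mean inequality, the first term of (8) is at least
$$\|\tilde P(b_0)\|_F^2\ge N|\det P(b_0)|^{2/N}e^{(\operatorname{tr}D-\operatorname{tr}D')/N}.$$
The sum of the first three terms is therefore bounded below, independently of $T$. Comparing with $D=D'=0$ shows that $(\|D\|_F^2+\|D'\|_F^2)/T$ stays bounded. By (9), $\delta(\tilde P)\to0$ as $T\to\infty$. Theorem 4.2 gives $2\ell_a\ge c_0/\log N$. ∎

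*Theorem 6.2.* Put $\lambda=\log N$ and $f=\lambda^{-5}$. We may assume $\ell_a<f$. After an arbitrarily small perturbation of $P$, the matrix $S_c$ is invertible and $\kappa\le\kappa_0:=2\lambda^A$. A change of output basis makes $S_c=I$ without changing $\ell_a$ or $\kappa$. Then $\mathbb E\|Q(b)\|_F^2\le\kappa_0N$. Set
$$\Lambda=4\kappa_0/f,\qquad h=\log\Lambda=O_A(\log\lambda),\qquad T=C_0h\lambda,$$
where $C_0$ is a large absolute constant.

Let $d_i,v_i$ and $d'_k,u_k$ be the eigenvalues and orthonormal eigenvectors of the minimizers $D$ and $D'$. Define
$$w_{ik}=\sum_j\langle u_k,P_jv_i\rangle^2,\qquad \tilde w_{ik}=w_{ik}e^{d_i-d'_k}.$$
Then
$$\sum_iw_{ik}=1,\qquad \sum_k\tilde w_{ik}=1-d_i/T,\qquad \sum_i\tilde w_{ik}=1+d'_k/T.\tag{10}$$
Nonnegativity gives $d_i\le T$ and $d'_k\ge-T$. If $d'_k>T$, the last sum would be at most $1$, a contradiction. If $d_i<-2T$, the middle sum would be at most $Ne^{-T}\le1$, again a contradiction. So all these eigenvalues lie in $[-2T,T]$, and all row and column sums of $\tilde w$ are at most $3$.

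**Step 1: a fractional matching.** In expectation, at most $4fN$ singular values of $I-Q(b)P(b)$ exceed $1/2$, and at most $fN$ singular values of $Q(b)$ exceed $\sqrt{\kappa_0/f}$. Hence $\|P(b)y\|^2\ge\|y\|^2/\Lambda$ on a subspace of expected codimension at most $5fN$.

For index sets $\mathcal I,\mathcal J$, intersect this subspace with $\operatorname{span}\{v_i:i\in\mathcal I\}$ and with the preimage under $P(b)$ of $\operatorname{span}\{u_k:k\in\mathcal J\}$. Counting dimensions gives
$$\Lambda\sum_{i\in\mathcal I,\,k\in\mathcal J}w_{ik}\ge|\mathcal I|+|\mathcal J|-N-5fN.$$
By max-flow min-cut, there are numbers $0\le m_{ik}\le\Lambda w_{ik}$ with row and column sums at most $1$ and total at least $(1-5f)N$.

**Step 2: tails of the change of basis.** Fix $u\ge0$. By (10) and the matching,
$$\frac1T\Big(\sum_{d_i>u}d_i+\sum_{d'_k>u}d'_k\Big)\le5fN+\sum_{i,k}(m_{ik}-\tilde w_{ik})\big(\mathbf 1_{d_i>u}-\mathbf 1_{d'_k>u}\big).$$
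Two kinds of pair contribute to the last sum.

- Suppose $d_i>u\ge d'_k$. If $d_i>u+h$, then $\tilde w_{ik}\ge\Lambda w_{ik}\ge m_{ik}$ and the contribution is nonpositive. The remaining pairs contribute at most $1$ for each $d_i\in(u,u+h]$.
- Suppose $d'_k>u\ge d_i$. The pairs with $d'_k>u+h$ contribute at most $e^{-h}N\le fN$ in total. The remaining pairs contribute at most $3$ for each $d'_k\in(u,u+h]$.

The same argument applies to the eigenvalues below $-u$, with rows and columns exchanged. Let $n(u)$ count the eigenvalues of $D$ and $D'$ of absolute value greater than $u$. Adding the two bounds gives
$$\frac uTn(u)\le3\big(n(u)-n(u+h)\big)+12fN.$$
Thus $n(u+h)\le e^{-u/(3T)}n(u)+4fN$. Iterate from $n(0)\le2N$, using $1\le h\le T$ and $n(2T)=0$, to obtain
$$n(u)/N\le Ce^{-u^2/(ChT)}+CfT.\tag{11}$$

**Step 3: applying Theorem 4.2.** By (9) and (11),
$$\delta(\tilde P)=\frac1{NT^2}\int_0^{2T}2u\,n(u)\,du\le\frac{Ch}T+CfT\le\frac{c_0}{4\lambda},$$
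provided that $C_0$ and then $N$ are large enough. Take $B=C_1\sqrt{hT\log\lambda}$ with $C_1$ large. Then (11) gives $n(B)\le N/\lambda^2$.

Compress the new error matrix to the span of the $v_i$ with $|d_i|\le B$. This changes it by a matrix of rank at most $2n(B)$. On that span, conjugation multiplies the Frobenius norm by at most $e^B$. Therefore
$$\varepsilon(\tilde P,\tilde Q)\le e^{2B}\ell_a+2/\lambda^2.$$
Theorem 4.2 now gives $\ell_a\ge c_0e^{-2B}/(2\lambda)$. Since $B=O_A\big(\sqrt\lambda\,(\log\lambda)^{3/2}\big)$, the stated bound follows for large $N$. ∎
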